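# The Minimax Regret of Online Multiclass Classification of Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heidari, Padakandla and Szpankowski [1] introduced a model of supervised learning in which the data are labeled quantum states and the hypotheses are measurements. For finite classes, its batch sample complexity is now known to have the classical dependence on the accuracy. We settle the online multiclass problem, in which one copy of each state must serve both for predicting and for learning. For $M$ hypotheses, $k\ge3$ labels and $T$ rounds, the worst-case minimax regret is

$$\tilde\Theta\Big(\min\big\{\sqrt{MT},\;k^{1/5}T^{3/5},\;T^{2/3}\big\}\Big),$$

where the hidden factor is polylogarithmic in $MT$ and independent of the dimension. In particular, the classical $\sqrt T$ rate fails with three labels, and the correct exponent is $3/5$. The upper bound holds against adaptive adversaries. The lower bound holds for i.i.d. data and learners with unlimited quantum memory.

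## 1 Introduction

Heidari, Padakandla and Szpankowski [1] extended agnostic PAC learning to quantum data. An example is a quantum state with a classical label, and a hypothesis is a measurement whose outcome is the predicted label. Different hypotheses may be incompatible, so they cannot simply be evaluated on the same sample. Work on this model [2, 3, 4, 5] and on shadow tomography [6, 7, 8, 9] has led to two conclusions about batch learning:

1. A class of $M$ measurements can be learned to excess error $\epsilon$ from $\mathrm{polylog}(M)/\epsilon^2$ examples.
2. Neither the dimension of the states nor the number of labels enters this bound.

The online version has a further difficulty. The learner is scored on every example, and it must measure the state before the label arrives. It can then learn only from what that measurement leaves behind. Classical data are not altered by a prediction, and the regret is $O(\sqrt{T\log M})$ for any number of labels [10]. For quantum data, existing tools leave the regret between the classical lower bound and the bandit upper bound $\tilde O(\sqrt{MT})$. For i.i.d. data they also give $\tilde O(T^{2/3})$, by giving up an initial segment of the rounds to training.

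We close this gap up to logarithmic factors. For a fixed number $k\ge3$ of labels and large $M$, the answer is neither $\sqrt T$ nor $T^{2/3}$.

### 1.1 Our Contributions

Let $\mathcal R_T(k,M)$ be the supremum of the minimax regret over classes of at most $M$ measurements with $k$ outcomes, in any finite dimension (Definition 3.1).

**Theorem 1.1 (Minimax regret for multiclass classification of quantum states).** *There are absolute constants $c,C>0$ such that, for all $k\ge3$ and $M,T\ge2$,*

$$c\,\Phi\le\mathcal R_T(k,M)\le C\,\Phi\log^9(MT),\qquad \Phi:=\min\big\{\sqrt{MT},\;k^{1/5}T^{3/5},\;T^{2/3}\big\}.$$

The proof has three parts:

- a lower bound that charges the information acquired by an arbitrary quantum learner to its suboptimal predictions (Theorem 3.2),
- a reduction from online learning to the design of predictions that leave low-variance estimators in the post-measurement state (Theorem 4.3), and
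- a construction of such predictions with extra error $\varepsilon$ and variance $O(\sqrt{k/\varepsilon})$ (Lemma 5.2).

| Labels | Classical data | Quantum data, from earlier tools | Quantum data, Theorem 1.1 |
|---|---|---|---|
| $3\le k\le T^{1/3}$ | $\tilde\Theta(\sqrt T)$ | $\Omega(\sqrt T)$ and $\tilde O(\sqrt{MT})$; $\tilde O(T^{2/3})$ if i.i.d. | $\tilde\Theta(k^{1/5}T^{3/5})$ |
| $k\ge\max\{3,T^{1/3}\}$ | $\tilde\Theta(\sqrt T)$ | the same | $\tilde\Theta(T^{2/3})$ |

*Table 1: Dimension-free regret bounds for $M\ge T^{1/3}$ hypotheses.*

**Notes on Table 1**

- The tilde hides powers of $\log(MT)$. We do not determine the optimal power.
- The $\tilde O(\sqrt{MT})$ bound treats each hypothesis as a bandit arm [11]. The i.i.d. bound applies [8] to an initial training segment.
- Our upper bound is information-theoretic. The learner comes from a minimax argument, uses quantum memory, and is not claimed to be efficient.

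### 1.2 Related Works

**Batch Learning of Measurements.** The sample bounds of [1, 2] depend on how the class splits into compatible measurements, and that of [3] depends on a shadow norm. Fanizza, Quek and Rosati [4] minimize empirical risk on non-identical states using threshold search [7]. Das and Magner [5] study the advantage of entangled learning rules. These works do not charge the learner for errors on its training data.

**Shadow Tomography.** Jeronimo, Huang and Liu [8] and Grewal, Pelecanos, Spilecki, Tang and Wright [9] estimate $M$ observables from polylogarithmically many identical copies, in any dimension. We use a central idea of [8]: fix a prior by minimax duality, and then apply pretty good measurements repeatedly while updating the posterior. Our states are distinct, adaptively chosen and already disturbed, and our bounds must scale with variances. We therefore give a separate analysis.

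**Online Learning with Quantum Objects.** In online learning of quantum states [12], the learner receives classical descriptions of measurements. In multi-armed quantum bandits [13], it sees only the outcome of a chosen observable. Mohan and Tewari [14] use a martingale inequality to compare the unobserved losses on adaptively chosen quantum examples with measured losses, and we use such a comparison in Lemma 4.6. Their hypotheses are classical functions, so a single measurement evaluates all of them.

**Partial Feedback and Metrology.** The $T^{2/3}$ term resembles label-efficient prediction [15]. We balance reward against estimator variance by the minimax argument of Dudík et al. [16]. Passing from adversarial to Bayesian regret is standard (see, e.g., [17]), and dyadic blocks are familiar from private counters [18]. Our lower bound chooses Kraus representations whose first-order terms cancel, a device from quantum metrology [19, 20]. We combine it with a stopping rule tied to the regret.

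### 1.3 Organization

Section 2 collects standard tools. Section 3 defines the model and proves the lower bound. Section 4 proves the general reduction. Section 5 uses it to obtain the multiclass upper bounds, and checks that three labels are necessary for the lower bound. Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the operator norm, and $\preceq$ for the semidefinite order. The letter $C$ denotes absolute constants that may change between occurrences. We use the inequality

$$\Big(\sum_{j=1}^nA_j\Big)^\dagger\Big(\sum_{j=1}^nA_j\Big)\preceq n\sum_{j=1}^nA_j^\dagger A_j. \tag{1}$$

We also use the minimax theorem in the following form. If $\mathcal C\subseteq\mathbb R^n$ is nonempty, bounded and convex, and $q$ ranges over distributions on $[n]$, then

$$\inf_{x\in\mathcal C}\max_i x_i=\max_q\inf_{x\in\mathcal C}\sum_iq_ix_i. \tag{2}$$

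### 2.2 Quantum Basics

A *state* is a positive semidefinite operator of trace one. A *measurement* (POVM) is a family of effects $E_a\succeq0$ that sum to $I$. On the state $\rho$ it returns $a$ with probability $\operatorname{tr}(E_a\rho)$.

An *instrument* also returns a quantum system. Operators $K_z$ with $\sum_zK_z^\dagger K_z=I$ define an instrument that returns $z$ with probability $\operatorname{tr}(K_z\rho K_z^\dagger)$ and leaves a state proportional to $K_z\rho K_z^\dagger$. Every instrument with finitely many outcomes has this form after its output space is enlarged.

Let $\alpha$ be a random index in a finite set, and let $\omega_\alpha$ be its probability times the state of a register given $\alpha$. Put $\sigma=\sum_\alpha\omega_\alpha$. The *pretty good measurement* (PGM) has effects $\sigma^{-1/2}\omega_\alpha\sigma^{-1/2}$ on the support of $\sigma$.

**Lemma 2.1 (Mean squared error of the PGM; [21], see also Theorem 2.4 in [8]).** *Let $\hat\alpha$ be the outcome of the PGM. For every real function $f$, and every measurement of the register with a real outcome $Z$,*

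$$\mathbb E(f(\alpha)-f(\hat\alpha))^2\le2\,\mathbb E(f(\alpha)-Z)^2.$$

*Proof.* Put $F=\sum_\alpha f(\alpha)\omega_\alpha$ and $x=\operatorname{tr}(F\sigma^{-1/2}F\sigma^{-1/2})$. The left side equals $2(\mathbb Ef^2-x)$. If $A$ is the first-moment operator of the other measurement, then its second-moment operator dominates $A^2$. Hence $\mathbb E(f-Z)^2\ge\mathbb Ef^2-2\operatorname{tr}(FA)+\operatorname{tr}(\sigma A^2)$. By Cauchy–Schwarz,

$$2\operatorname{tr}(FA)\le x+\operatorname{tr}(A\sigma^{1/2}A\sigma^{1/2})\le x+\operatorname{tr}(\sigma A^2).\qquad\blacksquare$$

### 2.3 Probability Theory Basics

**Lemma 2.2 (Freedman-type inequality; cf. Theorem 1 in [22]).** *Let $(D_t)$ be a finite, bounded martingale difference sequence for a filtration $(\mathcal F_t)$. Fix a scale $h>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, either some $D_t$ exceeds $h$, or*

$$\sum_tD_t\le h\ln\frac1\delta+\frac1h\sum_t\mathbb E[D_t^2\mid\mathcal F_{t-1}].$$

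*Proof.* The variable $D_t'=D_t\mathbf 1[D_t\le h]$ has nonpositive conditional mean. Since $e^x\le1+x+x^2$ for $x\le1$, the partial products of $\exp(D_t'/h-\mathbb E[D_t^2\mid\mathcal F_{t-1}]/h^2)$ form a supermartingale. Apply Markov's inequality. ∎

## 3 Online Classification of Quantum States

### 3.1 Model Description

A hypothesis class $\mathcal H=\{H^1,\dots,H^M\}$ consists of measurements $H^i=(H^i_y)_{y\in[k]}$ on a common finite-dimensional space. The learner knows $\mathcal H$ and $T$. Round $t$ has three steps.

1. The adversary selects a state $\rho_t$ and a label $y_t$, and hands over a fresh register in the state $\rho_t$.
2. The learner applies an instrument to this register together with its own quantum memory, and announces a prediction $\hat y_t\in[k]$.
3. The label $y_t$ is revealed.

The adversary may use private randomness and all earlier predictions. The learner may keep and process all of its quantum systems.

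**Definition 3.1 (Minimax regret).** The regret of a learner against an adversary is

$$\mathbb E\Big[\max_{i}\sum_{t=1}^T\operatorname{tr}(H^i_{y_t}\rho_t)-\sum_{t=1}^T\mathbf 1[\hat y_t=y_t]\Big].$$

Taking the supremum over adversaries and then the infimum over learners gives $\mathcal R_T(\mathcal H)$. The supremum of $\mathcal R_T(\mathcal H)$ over classes of at most $M$ measurements with $k$ outcomes is $\mathcal R_T(k,M)$.

When all hypotheses are diagonal in one basis, this is classical agnostic online classification.

### 3.2 Lower Bounds

**Theorem 3.2 (Regret lower bound for three or more labels).** *For $k\ge3$ and $M,T\ge2$, there is a class of at most $M$ projective measurements, in dimension at most $M$, on which every learner has regret $\Omega(\Phi)$ against some i.i.d. source.*

The construction hides a small label-dependent coherence between a heavy basis vector $|0\rangle$ and one of $d$ light vectors. On $|0\rangle$, two labels are tied for best. On each light vector, a third label is slightly better than both. Making the best prediction on every basis vector therefore separates $|0\rangle$ from the light vectors and destroys the coherence. To keep it, the learner must sometimes give the same answer on both.

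**Parameters.** Put

$$d_0=\Big\lfloor\min\big\{M-1,\ ((k-2)^2T)^{1/5},\ T^{1/3}\big\}\Big\rfloor,\qquad m=\min\{k-2,d_0\},\qquad d=m\lfloor d_0/m\rfloor.$$

Then

$$d+1\le M,\qquad d^3\le T,\qquad d^5\le m^2T,\qquad dT\ge\Phi^2/8. \tag{3}$$

Set

$$\beta=10^{-3},\quad \Delta=\beta\sqrt{d/T},\quad \mu=\Delta d,\quad \kappa=4d\Delta^2,\quad w=\frac1{5+\mu}.$$

By (3), we have $\mu\le1$, $\mu d\le m$, $\kappa\le4\beta^2$ and $w\ge1/6$.

**Sources.** The space has basis $|0\rangle,\dots,|d\rangle$. We use $m+2\le k$ labels, named $+,-,1,\dots,m$. Fix a map $g:[d]\to[m]$ that takes each value $d/m$ times. Define

$$\omega^0_\pm=w\Big(|0\rangle\langle0|+\frac1d\sum_{j=1}^d|j\rangle\langle j|\Big),\qquad \omega^0_y=\frac{w(1+\mu)}d\sum_{j:\,g(j)=y}|j\rangle\langle j|\quad(y\in[m]).$$

For $i\in[d]$, let $X_i=|0\rangle\langle i|+|i\rangle\langle0|$ and define

$$\omega^i_\pm=\omega^0_\pm\pm w\Delta X_i,\qquad \omega^i_y=\omega^0_y\quad(y\in[m]).$$

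These operators are positive semidefinite, and their traces sum to one for each superscript. In each round, *source $i$* draws the label $y$ with probability $\operatorname{tr}\omega^i_y$ and sends the state $\omega^i_y/\operatorname{tr}\omega^i_y$.

**Hypotheses.** The hypothesis $H^0$ answers $+$ on $|0\rangle$ and $g(j)$ on $|j\rangle$. For $i\in[d]$, the hypothesis $H^i$ answers $\pm$ on $(|0\rangle\pm|i\rangle)/\sqrt2$ and $g(j)$ on the remaining $|j\rangle$.

Under source $0$, the hypothesis $H^0$ is correct with probability $s_0=w(2+\mu)$. Under source $i$, the hypothesis $H^i$ is correct with probability

$$w\Big(1+\frac1d+2\Delta\Big)+w(1+\mu)\Big(1-\frac1d\Big)=s_0+w\Delta. \tag{4}$$

**A referee.** Fix $i\in[d]$. A referee can generate source $0$ or source $i$ by drawing a private *type* together with the label. For $y=\pm$, three of the types have the following unnormalized states:

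- *signal:* $\frac w2|0\rangle\langle0|+\frac w{2d}|i\rangle\langle i|$, with the additional term $y\,w\Delta X_i$ under source $i$;
- *heavy:* $\frac w2|0\rangle\langle0|$;
- *light:* $\frac w{2d}|i\rangle\langle i|$.

A fourth type accounts for the rest of each $\omega_y$, and is the same under both sources. The referee raises an *alarm* if the type is heavy and $\hat y_t=g(i)$, or if the type is light and $\hat y_t\ne g(i)$. Let $N_i$ be the total number of alarms. We write $\mathbb P^0$ and $\mathbb P^i$ for probabilities under the two sources.

**Lemma 3.3 (Few alarms, little information).** *For every learner and every integer $n\ge1$,*

$$\mathbb P^i(N_i\ge n)\le\mathbb P^0(N_i\ge n)+\sqrt{2\kappa n}.$$

*Proof.* Enlarge the learner's memory so that it starts in a pure state and its round-$t$ instrument has one operator $L_a$ for each prediction $a$. The revealed label is appended to the memory. Any further processing is absorbed into the next instrument. Define operators on the memory by

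$$A_a=\sqrt{\tfrac w2}\,L_a(\,\cdot\otimes|0\rangle),\qquad B_a=\sqrt{\tfrac w{2d}}\,L_a(\,\cdot\otimes|i\rangle).$$

The probability of an alarm in round $t$ is the expectation of the memory operator

$$\Gamma_t=2A_{g(i)}^\dagger A_{g(i)}+2\sum_{a\ne g(i)}B_a^\dagger B_a.$$

View a whole round as an instrument on the memory, whose outcome consists of the type, the label and the prediction. Consider the signal type with label $y=\pm1$ and prediction $a$. Under source $0$, this branch has the Kraus pair $(A_a,B_a)$. Under source $i$, it maps a memory state $\varphi$ to

$$A_a\varphi A_a^\dagger+B_a\varphi B_a^\dagger+y\sqrt\kappa\,\big(A_a\varphi B_a^\dagger+B_a\varphi A_a^\dagger\big).$$

For this map we choose the Kraus pair

$$\begin{cases}\big(A_a+y\sqrt\kappa\,B_a,\ \ \sqrt{1-\kappa}\,B_a\big)&\text{if }a\ne g(i),\\[2pt] \big(\sqrt{1-\kappa}\,A_a,\ \ B_a+y\sqrt\kappa\,A_a\big)&\text{if }a=g(i).\end{cases}$$

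For the other types, use the same Kraus operators under both sources.

Let $V^0_t$ and $V^i_t$ be the resulting isometries, which write the type, label, prediction and Kraus index into a fresh environment register. In $(V_t^0)^\dagger V_t^i$, the terms linear in $y$ cancel in the sum over $y=\pm1$. What remains is

$$(V^0_t)^\dagger V^i_t=I-\big(1-\sqrt{1-\kappa}\big)\Gamma_t.$$

Modify the process for source $i$ so that it switches to source $0$ after the $n$-th alarm. This does not change the probability of $N_i\ge n$. Let $\Psi^0_t$ and $\Psi^i_t$ be the pure states of memory and environment after round $t$ in the two processes. Let $\Pi_t$ project onto the environment histories with fewer than $n$ alarms before round $t$. Then

$$\langle\Psi^0_t|\Psi^i_t\rangle=\langle\Psi^0_{t-1}|\Psi^i_{t-1}\rangle-\big(1-\sqrt{1-\kappa}\big)\langle\Psi^0_{t-1}|\Gamma_t\otimes\Pi_t|\Psi^i_{t-1}\rangle.$$

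Since $\Gamma_t\otimes\Pi_t\succeq0$, the modulus of the last matrix element is at most the average of the expectations of this operator in the two states. In either process, these expectations sum over $t$ to $\mathbb E\min\{N_i,n\}\le n$.

It follows that $|\langle\Psi^0_T|\Psi^i_T\rangle|\ge1-\kappa n$, so the two states have trace distance at most $\sqrt{2\kappa n}$. The event $N_i\ge n$ can be read from the environment, which proves the lemma. ∎

*Proof (of Theorem 3.2).* Fix a learner. Under each source, the new example is independent of the memory. Averaging over the memory therefore gives a measurement $(E^i_{t,a})_a$ that describes the round-$t$ prediction under source $i$. Write $P^i_t(S\mid j)=\sum_{a\in S}\langle j|E^i_{t,a}|j\rangle$.

The diagonal part of the source contributes

$$w\Big[P^i_t(\pm\mid0)+\frac1d\sum_{j=1}^d\big(P^i_t(\pm\mid j)+(1+\mu)P^i_t(g(j)\mid j)\big)\Big]\le s_0 \tag{5}$$

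to the probability of a correct prediction. Subtracting this from $s_0$ shows that the regret $\mathcal R^0$ under source $0$ satisfies

$$\mathcal R^0\ge w\sum_t\Big[P^0_t([m]\mid0)+\frac\mu d\sum_{j=1}^dP^0_t(\ne g(j)\mid j)\Big].$$

If $\mathcal R^0\ge\beta^2\Delta T$, we are done by (3). Suppose otherwise. Since $\mu d\le m$,

$$\frac1d\sum_{i=1}^d\mathbb E^0N_i=w\sum_t\Big[\frac1mP^0_t([m]\mid0)+\frac1{d^2}\sum_{i=1}^dP^0_t(\ne g(i)\mid i)\Big]\le\frac{\mathcal R^0}{\mu d}\le\frac{\beta^2T}{d^2}.$$

Fix $i$ with $\mathbb E^0N_i\le\beta^2T/d^2$, and put $n=\lfloor\beta T/d^2\rfloor+1$. Then $\mathbb P^0(N_i\ge n)\le\beta$ and $\kappa n\le8\beta^2$. Lemma 3.3 gives $\mathbb P^i(N_i\ge n)\le5\beta$.

Now work under source $i$. Condition on the referee's history before round $t$, and let $\pi_t$ be the probability that the learner would not answer $g(i)$ on the input $|i\rangle$. An alarm in round $t$ has conditional probability at least $w\pi_t/d$. Splitting the rounds at the $n$-th alarm gives

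$$\sum_tP^i_t(\ne g(i)\mid i)=\mathbb E^i\sum_t\pi_t\le\frac dw\,\mathbb E^i\min\{N_i,n\}+5\beta T\le6d\Big(\frac{\beta T}{d^2}+5\beta\Big)+5\beta T\le41\beta T.$$

Positivity gives $|\langle0|E^i_{t,a}|i\rangle|^2\le P^i_t(a\mid0)P^i_t(a\mid i)$. Hence the off-diagonal part of the source contributes

$$w\Delta\operatorname{tr}\big((E^i_{t,+}-E^i_{t,-})X_i\big)\le2w\Delta\sqrt{P^i_t(\ne g(i)\mid i)}$$

to the success probability in round $t$. By Cauchy–Schwarz, its total contribution is at most $2w\Delta T\sqrt{41\beta}\le w\Delta T/2$.

Together with (4) and (5), this shows that the regret under source $i$ is at least $\Delta T/12$. In both cases the regret is at least $\beta^3\sqrt{dT}=\Omega(\Phi)$. ∎

## 4 Learning from Post-Measurement States

### 4.1 Probes

We look for predictions that leave an unbiased estimator of the reward of each hypothesis in the post-measurement state. The estimators for different hypotheses need not commute.

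**Definition 4.1 (Probe).** A *probe* for $\mathcal H$ consists of a finite instrument $(K_z)$, a prediction $a(z)\in[k]$ for each outcome, and Hermitian operators $O^i_{y,z}$ such that

$$\sum_zK_z^\dagger O^i_{y,z}K_z=H^i_y\qquad\text{for all }i,y.$$

Its *effects* and *second moments* are

$$E_a=\sum_{z:\,a(z)=a}K_z^\dagger K_z,\qquad S^i_y=\sum_zK_z^\dagger(O^i_{y,z})^2K_z.$$

It is *$b$-bounded* if every $O^i_{y,z}$ has norm at most $b$.

**Definition 4.2 (Recoverable class).** For a distribution $q$ on $[M]$, write $\bar H_y=\sum_iq_iH^i_y$. The class $\mathcal H$ is *$(\varepsilon,\nu,b)$-recoverable* if, for every $q$, some $b$-bounded probe satisfies

$$E_y\succeq\bar H_y-\varepsilon I\quad\text{and}\quad\sum_iq_iS^i_y\preceq\nu I\qquad\text{for all }y.$$

**Theorem 4.3 (Regret upper bound for recoverable classes).** *Let $M,T\ge2$ and $\nu,b\ge1$, with $b^4\le\nu^2T$. If $\mathcal H$ is $(\varepsilon,\nu,b)$-recoverable, then*

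$$\mathcal R_T(\mathcal H)\le\varepsilon T+C\sqrt{\nu T}\log^9(MT).$$

To prove this, we first give the learner a prior over adversaries. The learner stores the post-measurement states and measures them jointly on every dyadic time scale. We then show that its forecast of the cumulative reward of each hypothesis is accurate.

### 4.2 The Learner

A deterministic adversary is a map from sequences of past predictions to pairs $(\rho,y)$.

**Lemma 4.4 (Reduction to a known prior).** *Suppose that, for every finitely supported distribution over deterministic adversaries, some learner has average regret at most $U$. Then $\mathcal R_T(\mathcal H)\le U+3$.*

*Proof.* A randomized adversary is a mixture of deterministic ones. Round the states of a deterministic adversary to a finite net of trace-distance radius $T^{-2}$. For any learner, this changes the law of the prediction sequence by at most $1/T$ in total variation. On any fixed prediction sequence, it changes the comparator's reward by at most $1/T$. Thus the regret changes by at most $3$.

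There are finitely many rounded adversaries. The vectors of regrets that learners attain against them form a bounded convex set, because learners may randomize. Apply (2). ∎

Fix such a prior, and let $\alpha$ be the adversary drawn from it. Let $\mathcal G_t$ be the learner's classical record at the end of round $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$. Before round $t$, the learner computes

$$\sigma_{t,y}=\mathbb E_{t-1}\big[\mathbf 1[y_t=y]\,\rho_t\big].$$

For a candidate probe, define

$$s_t=\sum_y\operatorname{tr}(\sigma_{t,y}E_y),\qquad p^i_t=\sum_y\operatorname{tr}(\sigma_{t,y}H^i_y),\qquad v^i_t=\sum_y\operatorname{tr}(\sigma_{t,y}S^i_y).$$

**Lemma 4.5 (Choice of a probe).** *If $\mathcal H$ is $(\varepsilon,\nu,b)$-recoverable and $\lambda>0$, then some $b$-bounded probe satisfies*

$$p^i_t-s_t+\lambda v^i_t\le\varepsilon+2\lambda\nu\qquad\text{for all }i. \tag{6}$$

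*Proof.* A random choice between two $b$-bounded probes, with the choice included in the outcome, is again a $b$-bounded probe. Effects and second moments are affine under this operation. Hence the vectors $(p^i_t-s_t+\lambda v^i_t)_i$ form a bounded convex set. For each $q$, Definition 4.2 supplies a member whose $q$-average is at most $\varepsilon+\lambda\nu$. Apply (2). The additional $\lambda\nu$ covers the case in which the infimum is not attained. ∎

Let $L=\lceil\log_2T\rceil$. The learner has parameters $\lambda>0$ and an integer $r\ge L+1$, both fixed later. It keeps $R=(L+1)r\le r^2$ *buffers* of quantum registers, indexed by $(j,s)\in\{0,\dots,L\}\times[r]$. In round $t$ it does the following.

1. Choose a probe $(K_{t,z},O^i_{t,y,z})$ satisfying (6), as a function of $\mathcal G_{t-1}$.
2. Apply it to the new register, obtain $z_t$, predict $a(z_t)$, and receive $y_t$.
3. Put the post-measurement register into a uniformly random buffer $u_t$.
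4. For each $j$ such that $2^j$ divides $t$, process the buffers $(j,1),\dots,(j,r)$ in order. Measure each with the PGM for identifying $\alpha$ under the current posterior. Record the outcome, update the posterior, and empty the buffer.

The record consists of the $z_t,y_t,u_t$ and the PGM outcomes. Given $\alpha$ and the record at any moment, the states $\rho_t$ sent so far are determined. By induction, the stored registers are then in the product of the normalized states $K_{t,z_t}\rho_tK_{t,z_t}^\dagger$. The ensemble in step 4 is therefore well defined and known to the learner.

For the analysis, we continue step 4 until time $2^L$, with no new registers after time $T$.

### 4.3 Accuracy of the Forecasts

A *tracked sequence* is a family of Hermitian operators $O_{t,y,z}$ in which those for round $t$ are determined by $\mathcal G_{t-1}$. Define

$$\theta_t=\sum_z\operatorname{tr}\big(O_{t,y_t,z}K_{t,z}\rho_tK_{t,z}^\dagger\big),\qquad V_t=\sum_z\operatorname{tr}\big(O_{t,y_t,z}^2K_{t,z}\rho_tK_{t,z}^\dagger\big).$$

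These are functions of $\alpha$ and $\mathcal G_{t-1}$, and $\theta_t^2\le V_t$. Their forecasts are $p_t=\mathbb E_{t-1}\theta_t$ and $v_t=\mathbb E_{t-1}V_t$. All four are set to zero for $t>T$.

**Lemma 4.6 (Variance-sensitive forecasting).** *Suppose that a tracked sequence always satisfies $\|O_{t,y,z}\|\le W$ and $\sum_tv_t\le W^2$. Put $\delta=2^{-r}+\mathbb P(\sum_tV_t>W^2)$. Then*

$$\mathbb P\Big(\sum_t(\theta_t-p_t)>CWr^6\Big)\le CT^3\delta.$$

*Proof.* Rescale so that $W=1$. A *block* of level $j$ is an interval $J=\{n2^j+1,\dots,(n+1)2^j\}\subseteq[2^L]$. Write $o(J)=n2^j$ and $e(J)=(n+1)2^j$, and put

$$X_J=\sum_{t\in J}\theta_t\in[-T,T],\qquad v_J=\sum_{t\in J}v_t.$$

All applications of Lemma 2.2 below use the failure probability $2^{-r}$.

*Step 1: each buffer could estimate $X_J$.* Let an outside observer draw $\xi_t$ in round $t$, from the law of the outcome of measuring $O_{t,y_t,z_t}$ on the post-measurement state. These draws use independent randomness and do not affect the game. For a block $J$ of level $j$, put

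$$Z_{J,s}=R\sum_{t\in J,\ t\le T}\mathbf 1[u_t=(j,s)]\,\xi_t.$$

Condition on $\alpha$ and on the record just before buffer $(j,s)$ is measured at time $e(J)$. The stored state is a product, so $Z_{J,s}$ has the law of the outcome of a measurement on that buffer. This measurement is determined by the record. We may therefore use $Z_{J,s}$, or any function of it, as the competitor in Lemma 2.1.

Consider the filtration generated by $\alpha$, the record and the observer's draws. In it, $Z_{J,s}-X_J$ is a sum of martingale differences of modulus at most $2R$, with conditional second moments at most $RV_t$. Lemma 2.2 at scale $2R$, applied to both signs, gives

$$\mathbb P(|Z_{J,s}-X_J|>\zeta)\le2\delta,\qquad\zeta:=3r^3. \tag{7}$$

Conditional expectation minimizes squared error. Lemma 2.1 for buffer $(j,1)$ therefore gives

$$\mathbb E_{o(J)}\big(X_J-\mathbb E_{e(J)}X_J\big)^2\le2\,\mathbb E_{o(J)}(Z_{J,1}-X_J)^2\le2R\,\mathbb E_{o(J)}v_J. \tag{8}$$

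*Step 2: the $r$ PGMs concentrate the posterior of $X_J$.* Fix $J$ and an integer $x\in[-T,T]$. Let $\pi_s$ be the posterior after $s$ of the level-$j$ buffers have been measured at time $e(J)$. Define

$$U^+_s=\{X_J\ge x+5s\zeta\},\qquad U^-_s=\{X_J\le x-5s\zeta\},\qquad \phi_s=\min\{\pi_s(U^+_s),\pi_s(U^-_s)\}.$$

Condition on the record before the $s$-th measurement. Suppose that $\phi_{s-1}=\pi_{s-1}(U^+_{s-1})$, the other case being symmetric. Let $f$ equal $0$ up to $x+(5s-4)\zeta$, equal $1$ from $x+5s\zeta$ onward, and be linear in between. Whenever $|Z_{J,s}-X_J|\le\zeta$, we have

$$|f(Z_{J,s})-f(X_J)|\le\tfrac14\mathbf 1[U^+_{s-1}].$$

Let $\delta_s$ be the conditional probability of the event in (7). By Lemma 2.1, the PGM yields an estimate $\hat f$ of $f(X_J)$ with conditional mean squared error at most $\phi_{s-1}/8+2\delta_s$.

Consider the event that either $U^+_s$ holds and $\hat f<1/2$, or $U^-_s$ holds and $\hat f\ge1/2$. On this event the squared error is at least $1/4$, so its conditional probability is at most $\phi_{s-1}/2+8\delta_s$. Given the PGM outcome as well, its probability is at least $\phi_s$. Averaging and using (7), we obtain

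$$\mathbb E\phi_s\le\tfrac12\mathbb E\phi_{s-1}+16\delta,\qquad\text{and hence}\qquad\mathbb E\phi_r\le33\delta.$$

Let $m_J\in[-T,T]$ be a median of $X_J$ under $\pi_r$. If $X_J>m_J+10r\zeta+1$, then some integer $x\in[-T,T]$ satisfies $m_J\le x-5r\zeta$ and $X_J\ge x+5r\zeta$. For a fixed $x$, the first condition implies $\pi_r(U^-_r)\ge1/2$, and so $\pi_r(U^+_r)=\phi_r$. Thus both conditions hold with probability at most $\mathbb E\phi_r$. Summing over $x$, and treating the lower tail in the same way, gives

$$\mathbb P\big(|X_J-m_J|>31r^4\big)\le CT\delta. \tag{9}$$

Fix a time $t\ge e(J)$. By Markov's inequality, the event in (9) has conditional probability at most $1/T$ given $\mathcal G_t$, except with probability $CT^2\delta$. In that case $|\mathbb E_tX_J-m_J|\le31r^4+2$.

Call $J$ a *left block* if it is the first half of a block one level higher. For a left block, define

$$D_J=\mathbb E_{e(J)+|J|}X_J-\mathbb E_{e(J)}X_J.$$

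There are $O(T)$ blocks. Except with probability $CT^3\delta$, we therefore have

$$\big|X_{[2^L]}-\mathbb E_{2^L}X_{[2^L]}\big|\le66r^4\quad\text{and}\quad|D_J|\le66r^4\ \text{ for all left blocks }J. \tag{10}$$

*Step 3: summing the revisions.* If a block has halves $J$ and $J'$, in that order, then

$$\mathbb E_{e(J')}X_{J\cup J'}=\mathbb E_{e(J)}X_J+\mathbb E_{e(J')}X_{J'}+D_J.$$

Applying this identity recursively gives

$$\sum_t(\theta_t-p_t)=\big(X_{[2^L]}-\mathbb E_{2^L}X_{[2^L]}\big)+\sum_t(\mathbb E_t\theta_t-p_t)+\sum_{J\text{ left}}D_J. \tag{11}$$

The first term is bounded by (10). The second is a sum of martingale differences bounded by $2$, with conditional second moments at most $v_t$. By Lemma 2.2, it is at most $2r+1$, except with probability $2^{-r}$.

For the third term, fix a level $j<L$, and consider the record at multiples of $2^{j+1}$. The variables $D_J$ of this level are martingale differences for that filtration. By Jensen's inequality and (8),

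$$\mathbb E_{o(J)}D_J^2\le2R\,\mathbb E_{o(J)}v_J.$$

The variables $\mathbb E_{o(J)}v_J-v_J$ are also martingale differences. They are at most $1$, and their conditional second moments are at most $\mathbb E_{o(J)}v_J$. Since $\sum_Jv_J\le1$, Lemma 2.2 at scale $2$ gives $\sum_J\mathbb E_{o(J)}v_J\le4r+2$, except with probability $2^{-r}$.

Finally, apply Lemma 2.2 to the $D_J$ at scale $66r^4$. On the event (10), this level contributes at most $Cr^5$, except with probability $2\cdot2^{-r}$. Summing over the $L\le r$ levels in (11) proves the lemma. ∎

The PGMs do not depend on the tracked sequence. We can therefore apply the lemma to many incompatible sequences and take a union bound.

### 4.4 From Forecasts to Regret

*Proof (of Theorem 4.3).* Put $G=\sqrt{\nu T}$. The assumption on $b$ says that $b^2\sqrt T\le G^2$.

Let $\theta^i_t$ and $V^i_t$ be the quantities associated with the tracked sequence $O^i_{t,y,z}$. By Definition 4.1, $\theta^i_t=\operatorname{tr}(H^i_{y_t}\rho_t)$. The corresponding forecasts are the numbers $p^i_t$ and $v^i_t$ in (6).

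For each $i$, divide the rounds into consecutive *epochs*. An epoch ends as soon as its sum of $v^i_t$ reaches $G^2$. Every epoch has $\sum v^i_t\le G^2+b^2\le2G^2$, and the number of epochs is at most $1+G^{-2}\sum_tv^i_t$. The index of the epoch containing $t$ is determined by $\mathcal G_{t-1}$. A tracked sequence therefore remains one when it is set to zero outside a given epoch.

Fix $i$ and an epoch index. We apply Lemma 4.6 twice within that epoch.

First track $(O^i_{t,y,z})^2$, with $W=G^2$. Its norm is at most $b^2\le G^2$, and its second moments always sum to at most $b^4T\le G^4$. Its mean is $V^i_t$, with forecast $v^i_t$. Thus, for an absolute constant $C_1$,

$$\sum_{t\text{ in the epoch}}V^i_t\le2G^2+CG^2r^6\le(C_1Gr^3)^2,$$

except with probability $CT^32^{-r}$.

Next track $O^i_{t,y,z}$ itself, with $W=C_1Gr^3$. For an absolute constant $C_2$, we obtain

$$\sum_{t\text{ in the epoch}}(\theta^i_t-p^i_t)\le C_2Gr^9,$$

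except with probability $CT^62^{-r}$.

None of these constants depends on $\lambda$. Choose $r=\lceil C_0\log(MT)\rceil$, with $C_0$ large enough that the last inequality holds for all $MT$ pairs of a hypothesis and an epoch index with probability at least $1-1/T$. Set $\lambda=C_2r^9/G$. On that event, summing over epochs and using (6) gives, for every $i$,

$$\sum_t(\theta^i_t-s_t)\le C_2Gr^9+\sum_t\big(p^i_t-s_t+\lambda v^i_t\big)\le\varepsilon T+3C_2Gr^9.$$

The left side is always at most $T$, and $\mathbb E\,s_t=\mathbb P(\hat y_t=y_t)$. Hence the average regret under the prior is at most $\varepsilon T+3C_2Gr^9+1$. Lemma 4.4 completes the proof. ∎

## 5 Upper Bounds

### 5.1 Multiclass Classification

**Theorem 5.1 (Regret upper bound for multiclass classification).** *For all $k,M,T\ge2$, we have $\mathcal R_T(k,M)\le C\,\Phi\log^9(MT)$.*

The simplest probe leaves the state untouched with probability $\varepsilon$, and has variance $1/\varepsilon$. We improve on it by splitting the space in two. Where the true label is predicted often, we use importance weighting. Where it is predicted rarely, its effect is small for a typical hypothesis, and we recover that effect from all outcomes together.

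**Lemma 5.2 (A probe for $k$ labels).** *For $0<\varepsilon\le1/2$, every class of $k$-outcome measurements is $\big(\varepsilon,\,12\sqrt{k/\varepsilon},\,3\sqrt{k/\varepsilon}\big)$-recoverable.*

*Proof.* Fix $q$, and put

$$\eta=\varepsilon/k,\qquad E_a=(1-\varepsilon)\bar H_a+\eta I,\qquad K_a=E_a^{1/2}.$$

On outcome $a$, predict $a$. Then $E_a\succeq\bar H_a-\varepsilon I$, $E_a\succeq\eta I$ and $\bar H_a\preceq2E_a$.

Fix a label $y$. Let $P$ be the spectral projection of $E_y$ onto the eigenvalues below $\sqrt\eta$, and let $Q=I-P$. For $H=H^i_y$, write

$$H=QHQ+B+B^\dagger,\qquad B=PH\big(Q+\tfrac12P\big).$$

Define the Hermitian operators

$$O^i_{y,a}=\mathbf 1[a=y]\,K_y^{-1}QHQK_y^{-1}+K_aBK_a^{-1}+K_a^{-1}B^\dagger K_a.$$

They are unbiased, because

$$\sum_aK_aO^i_{y,a}K_a=QHQ+\sum_a\big(E_aB+B^\dagger E_a\big)=H.$$

We have $\|K_y^{-1}Q\|\le\eta^{-1/4}$, $\|K_a^{-1}\|\le\eta^{-1/2}$ and $\|B\|\le1$. Each of the three summands therefore has norm at most $\eta^{-1/2}$.

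For the second moments, note that

$$O^i_{y,a}K_a=\mathbf 1[a=y]\,K_y^{-1}QHQ+K_aB+K_a^{-1}B^\dagger E_a.$$

By (1),

$$S^i_y\preceq3\Big(QHQE_y^{-1}QHQ+B^\dagger B+\sum_aE_aBE_a^{-1}B^\dagger E_a\Big)\preceq3\Big(\eta^{-1/2}I+I+\frac1\eta\sum_aE_aBB^\dagger E_a\Big).$$

Now $BB^\dagger\preceq PH^2P\preceq PHP$. Its average over $i\sim q$ is at most $2PE_yP\preceq2\sqrt\eta\,I$. Since $\sum_aE_a^2\preceq I$, we conclude that

$$\sum_iq_iS^i_y\preceq3\big(3\eta^{-1/2}+1\big)I\preceq12\eta^{-1/2}I.\qquad\blacksquare$$

*Proof (of Theorem 5.1).* We treat the three terms of $\Phi$ separately.

*The term $T^{2/3}$.* Given $q$, use the operators $K_a=((1-\varepsilon)\bar H_a)^{1/2}$, which predict $a$, and $K_\perp=\sqrt\varepsilon\,I$, which predicts an arbitrary label. Set $O^i_{y,\perp}=H^i_y/\varepsilon$ and $O^i_{y,a}=0$. This shows that every class is $(\varepsilon,1/\varepsilon,1/\varepsilon)$-recoverable. Apply Theorem 4.3 with $\varepsilon=T^{-1/3}$.

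*The term $k^{1/5}T^{3/5}$.* We may assume that $k\le T^{1/3}$, since otherwise the previous term is smaller. Use Lemma 5.2 with $\varepsilon=\frac12k^{1/5}T^{-2/5}$. The condition $b^4\le\nu^2T$ becomes $k/\varepsilon\le16T/9$, which holds because $k/\varepsilon\le2T^{2/3}$ and $T\ge2$. Both $\varepsilon T$ and $\sqrt{\nu T}$ are $O(k^{1/5}T^{3/5})$, so Theorem 4.3 gives the bound.

*The term $\sqrt{MT}$.* Select a hypothesis with Exp3.P, measure it, and predict its outcome. Couple this with independent virtual outcomes for the other hypotheses. The result is an $M$-armed bandit problem with rewards in $\{0,1\}$ and an adaptive adversary. Exp3.P has expected regret $O(\sqrt{MT\log(MT)})$ against the best realized cumulative reward [11, 23]. By the Azuma–Hoeffding inequality, replacing the comparators' rewards by their conditional means adds $O(\sqrt{T\log M})$. ∎

Theorems 3.2 and 5.1 together prove Theorem 1.1.

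### 5.2 Binary Classification

We record that the assumption $k\ge3$ in the lower bound cannot be dropped. With two labels, the off-diagonal blocks of the two effects agree up to sign. Each such block is therefore controlled by whichever effect is smaller.

**Proposition 5.3 (Two labels).** *For $M,T\ge2$, we have $\mathcal R_T(2,M)\le C\sqrt T\log^{11}(MT)$.*

*Proof.* Take $\varepsilon=1/(2\sqrt T)$, and define $E_a$ and $K_a$ as in Lemma 5.2. The two effects commute. Partition their spectrum to obtain orthogonal projections $P_1,\dots,P_n$ summing to $I$, with $n=O(\log T)$ and the following property. On the range of $P_u$, one effect $E_{a_u}$ is at least $1/2$, and the other has spectrum in $[\gamma_u,2\gamma_u]$. Order the projections so that $1/2\ge\gamma_1\ge\dots\ge\gamma_n\ge\varepsilon/2$.

For $u\le v$, put $B_{uv}=P_uH^i_yP_v$ and $F_{uv}=K_{a_v}^{-1}B_{uv}K_{a_v}^{-1}$. The operators

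$$O^i_{y,a}=\sum_{v:\,a_v=a}\Big(F_{vv}+\sum_{u<v}\big(F_{uv}+F_{uv}^\dagger\big)\Big)$$

are Hermitian and unbiased. Moreover, $\|F_{vv}\|\le2$ and $\|F_{uv}\|\le\sqrt{2/\gamma_u}\le2/\sqrt\varepsilon$.

Let $u<v$. Then $B_{uv}=\pm P_uH^i_aP_v$ for either label $a$. Choosing the label with the smaller effect, first on $P_u$ and then on $P_v$, gives

$$\sum_iq_iB_{uv}B_{uv}^\dagger\preceq4\gamma_uP_u,\qquad\sum_iq_iB_{uv}^\dagger B_{uv}\preceq4\gamma_vP_v\preceq4\gamma_uP_v.$$

The effect $E_{a_v}$ is at least $\gamma_u$ on $P_u$ and at least $1/2$ on $P_v$. Hence the $q$-averages of $F_{uv}F_{uv}^\dagger$ and $F_{uv}^\dagger F_{uv}$ are both at most $8I$.

Each $O^i_{y,a}$ has at most $n^2$ summands. By (1), the class is $(\varepsilon,\,8n^4,\,2n^2/\sqrt\varepsilon)$-recoverable. Here $b^4=\nu^2T$, so Theorem 4.3 applies. ∎

### 5.3 Takeaways

The hard sources in Theorem 3.2 are i.i.d., and the hard class can be learned in batch from $\mathrm{polylog}(M)/\epsilon^2$ examples [8]. A learner given a second copy of each state could therefore retrain on a doubling schedule and attain regret $\tilde O(\sqrt T)$ on these sources. The polynomial gap comes from having to predict and learn with the same copy.

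Theorem 1.1 also shows when the feedback becomes useful. For $k\ge3$ and $M\le\min\{(k^2T)^{1/5},T^{1/3}\}$, the worst-case regret is that of an $M$-armed bandit, even though the learner sees every label and keeps every post-measurement state. Beyond this threshold, further hypotheses cost only logarithmic factors.

## 6 Conclusion

We determined the worst-case minimax regret of online multiclass classification of quantum states up to polylogarithmic factors, jointly in the horizon, the number of labels and the number of hypotheses. Our analysis loses powers of $\log(MT)$, and our learner stores a constant fraction of the states it has seen at some times. This leaves two quantitative questions.

- What is the sharp dependence on $\log M$ for very large classes?
- How much quantum memory and computation are needed to attain the exponent $3/5$?

Our lower bound uses a near tie among three predictions, which some loss functions do not allow.

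- Which finite loss matrices have regret exponent $1/2$, which have exponent $3/5$, and do intermediate exponents occur?
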